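# Recovering past spikes from the final weights of a neural network with additive stochastic STDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic spike-timing-dependent plasticity (STDP) model of Helson, Tanré and Veltz, a synaptic update sees only the last spike of each neuron. We ask how much of the earlier activity can be read from the weights at a single time $T$. We treat the fully coupled network of $N$ neurons, with a firing function bounded above and away from zero, unbounded weights, and smooth decreasing STDP curves that do not depend on the weight. If $T=o(N)$, the final weights determine all but a vanishing fraction of the past spikes with vanishing timing error, up to translating time segments of diverging length. This ambiguity disappears if $T$ is at most a small power of $N$, or if $\log N$ randomly chosen neurons are recorded. The horizon is sharp: if $T$ is at least of order $N$, and at most $e^N$, reconstruction with vanishing error is impossible, even when half of the neurons are recorded. The results are asymptotic, and we give no efficient algorithm.

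---

STDP converts the relative timing of spikes into changes of synaptic strength [1]. Helson, Tanré and Veltz [2] study a recurrent network in which these changes are random unit jumps, following [3]. Their description rests on the *ages* of the neurons, that is, the times elapsed since their last spikes. The ages drive the plasticity, they label the synapses, and they make the state Markovian. No earlier spike time is kept explicitly. It is then natural to ask whether the earlier spikes are really lost.

A single synapse says very little about them. It holds one integer, which sums random contributions from about $T$ spikes. On the other hand, there are $N^2$ synapses and only about $NT$ spikes. This count leaves room for a memory of duration $N$, but it does not show that the spikes can be separated from one another.

Most work on synaptic memory concerns patterns supplied from outside. For synapses with a fixed number of states and fixed update probabilities, the classical lifetime is logarithmic in $N$ [4]; see [5] for a mathematical study of lifetimes. In discrete time, a one-pass rule can store and replay order $N/\log N$ independent firing patterns [6]. Random spike trains in continuous time can be memorised with weights computed for that purpose [7].

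The problem of reading patterns from a connectivity matrix was studied by Goldt, Krzakala, Zdeborová and Brunel [8], whose analysis concerns a bounded number of independent static patterns. An extensive number of independent patterns is treated with statistical physics methods in [9]. The closest rigorous result that we know is that of Chen, Song, Tao and Zhang [10]. They recover efficiently a Boolean matrix with independent sparse rows from its noiseless Gram matrix, up to a permutation of the columns.

These results do not apply to a plastic spiking network. Time is continuous, so there are no predefined patterns. The spikes are generated by the weights being learned, so they depend on each other and on the synaptic noise. Mean-field limits for adaptive networks, such as [11, 12], restore some independence on bounded time intervals, whereas our question concerns times comparable to $N$.

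Here we show that the memory horizon of the model with weight-independent updates is of order $N$. The reconstruction uses only upper and lower bounds on the firing rates. It therefore holds at any coupling strength, with no knowledge of the long-time behaviour. To our knowledge, this is the first reconstruction theorem for the spikes that a recurrent network with STDP has itself produced.

Section I presents the model and the method, Section II states the results, and Section III discusses their scope. The Supplemental Material (SM) contains the proofs.

## I. Presentation of the model

### A. Microscopic model

Neuron $i\in\{1,\dots,N\}$ has a potential $V^i_t\in\{0,1\}$ and an age $S^i_t\ge0$. The synapse from $j$ to $i$ has weight $W^{ij}_t\in\mathbb Z$. The potential jumps from $1$ to $0$ at rate $\beta>0$, and from $0$ to $1$ at rate
$$
a^i_t=\alpha\Big(\frac1N\sum_jW^{ij}_{t^-}V^j_{t^-}\Big).
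$$
The latter jump is a *spike*. Ages grow at unit speed, and a spike of $i$ resets $S^i$ to $0$. At such a spike, for every $j$, the weight $W^{ij}$ gains one unit with probability $p^+(S^j_{t^-})$, and $W^{ji}$ loses one unit with probability $p^-(S^j_{t^-})$. All these draws are independent.

**Assumption A1.**

1. The function $\alpha$ is measurable and $0<\alpha_m\le\alpha\le\alpha_M<\infty$.
2. The curves $p^\pm:\mathbb R^+\to[0,1]$ do not depend on the weight. They are non-increasing and $C^1$, with bounded derivatives. Their sum $p=p^++p^-$ satisfies $p'(0)<0$.
3. The pairs $(V^i_0,S^i_0)$ are i.i.d., and $S^i_0$ has a bounded density. The weights $W^{ij}_0$ are i.i.d. and bounded. These laws do not depend on $N$.

This covers the sigmoid $\alpha$ and the exponential curves $A_\pm e^{-s/\tau_\pm}$ of [2], without the weight bounds imposed there for the simulations. The observation time $T$ is a positive integer and may depend on $N$.

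### B. Toward the reconstruction

#### 1. Definitions

A *pattern* is a finite family of points $(j,t)\in\{1,\dots,N\}\times\mathbb R$. We write $\omega_T$ for the pattern of spikes emitted during $(0,T]$. It has order $NT$ points.

**Definition 1.** Two patterns are *$\varepsilon$-close* if, after deleting at most $\varepsilon NT$ points from each, the remaining points can be paired so that partners have the same neuron and times within $\varepsilon$.

A pattern is an *$\varepsilon$-reconstruction* of $\omega_T$ if it becomes $\varepsilon$-close to $\omega_T$ after the time axis is cut at no more than $\varepsilon T$ points and each piece is translated. The cuts and translations are common to all neurons.

Thus a reconstruction recovers the activity of the whole network on long episodes, with the correct time scale. Only the dates of the episodes are left open.

#### 2. Method overview

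Define the *mark* of a spike $(j,t)$ by
$$
c=p(0)-p(S^j_{t^-})\in[0,2].
$$
Suppose that neurons $i$ and $j$ fire almost simultaneously. Exchanging the order of their two spikes changes the mean of $W^{ij}-W^{ji}$ by the sum of the two marks. This discontinuity gives the weight matrix a triangular structure that no matrix of small rank can imitate. By contrast, the effect of bounded rate modulations has small nuclear norm, so it can be absorbed in a perturbation of small rank.

We compare two spike histories that explain the same weights, in three steps.

1. A determinant estimate shows that spikes which are simultaneous in one history are simultaneous in the other.
2. The singular values of the triangular structure determine the marks.
3. A mark encodes the time back to the previous spike of the same neuron. The marks therefore link each instant to earlier ones, and this fixes the time scale.

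The last step exploits the fact that the rule uses only the last spike.

## II. Main results

**Main Result 1.** *Under Assumption A1, there are a universal exponent $\gamma>0$, a constant $C$ depending only on the model, and estimators $\hat\omega$ that are functions of $W_T-W_T^\top$, such that for all $N$ and $T$, with $\varepsilon=C(T/N)^\gamma$,*
$$
\mathbb P\big(\hat\omega\text{ is an }\varepsilon\text{-reconstruction of }\omega_T\big)\ge1-\varepsilon .
$$

The next result recovers the dates.

**Main Result 2.** *Under Assumption A1, in each of the following cases there are $\varepsilon_N\to0$ and an estimator that is $\varepsilon_N$-close to $\omega_T$ with probability tending to one.*

1. *$T\le N^{\gamma/2}$, and only $W_T$ is observed.*
2. *$T=o(N)$, and one observes $W_T$ and the spike trains of $\lceil\log N\rceil$ neurons, drawn uniformly and independently of the network.*

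The condition $T=o(N)$ cannot be relaxed.

**Main Result 3.** *Under Assumption A1, suppose that $\liminf T/N>0$ and $T\le e^N$, and let $\varepsilon_N\to0$. For any estimator, the probability of being an $\varepsilon_N$-reconstruction of $\omega_T$ tends to zero. This holds even if the estimator knows the initial state, the final state $(V_T,S_T,W_T)$, and the spike trains of up to $N/2$ neurons chosen independently of the network.*

**Remark 1.** Main Results 1 and 2 hold, with the same proofs and estimators, when the rates $a^i_t$ are arbitrary predictable processes with values in $[\alpha_m,\alpha_M]$. The network may thus receive unknown inputs, even inputs that react to its past activity.

**Remark 2.** In [2], a neuron is described by $(V^i_t,S^i_t,\xi^{i,N}_t)$, where $\xi^{i,N}_t$ is the empirical distribution of the triplets $(V^j_t,S^j_t,W^{ij}_t)_j$. The empirical distribution $\mu^N_t$ of these neurons is a Markov process. Since the ages are almost surely distinct, $\mu^N_T$ determines $W_T$ up to relabelling. Main Result 1 therefore applies to the single state $\mu^N_T$, up to the names of the neurons.

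## III. Discussion

The network holds a readable record of $o(N^2)$ spikes in its $N^2$ synapses, although each update is random and depends on a single age. This lends support to the view expressed in [2] that the state is hard to reduce further. It does not rule out reduced descriptions of particular observables.

Three restrictions should be kept in mind.

- The updates are additive. We prove nothing for bounded weights, where the classical analysis [4] suggests a much shorter memory.
- The estimator is defined by a search over spike histories, and our exponent $\gamma$ is extremely small. The results locate the threshold, but they give no useful guarantee at realistic sizes.
- For $N^{\gamma/2}<T\ll N$, we do not know whether the episodes can be dated without any recording.

An efficient estimator and the optimal timing error also remain to be found.

## IV. Conclusion

For additive stochastic STDP under Assumption A1, and for $T\le e^N$, the final weights allow reconstruction with vanishing error in the sense of Definition 1 if and only if $T=o(N)$. The information is carried by the discontinuity of the rule at coincident spikes, whose height links each spike to the preceding ones.

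---

# Supplemental Material

## S1. Proofs

### A. Preliminaries

#### Scales

Let $h$ be the reciprocal of an integer, and set
$$
\kappa=h^6,\quad \zeta=\kappa^5,\quad \theta=\zeta^{11},\quad \rho=\theta^{25},\quad \sigma=\theta^{100},\quad \delta=\theta^{150},\quad \eta=\sigma/\kappa^2 ,
$$
$$
\ell=\rho N\delta,\qquad n=T/\delta,\qquad r=\theta T/\sigma .
$$
We choose $1/h$ as large as possible subject to
$$
T/N\le\sigma^{18}. \tag{S1}
$$
Then $h\le2(T/N)^\gamma$ with $\gamma=1/594000$.

The letter $C$ denotes constants that depend only on the model and may change from line to line. We may assume that $h$ is small in terms of these constants. Otherwise Main Result 1 holds trivially after enlarging $C$.

The intervals $((k-1)w,kw]$, $k\in\mathbb Z$, are called *fine*, *medium* and *coarse bins* for $w=\delta$, $\sigma$ and $\eta$. These partitions are nested. Bins lie in $(0,T]$ unless stated otherwise. For subsets of $\mathbb R^k$, $|\cdot|$ denotes Lebesgue measure.

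#### Singular values

We write $s_0(G)\ge s_1(G)\ge\dots$ for the singular values of $G$. Thus $s_k(G)$ is the distance, in operator norm $\|\cdot\|$, from $G$ to the matrices of rank at most $k$. It cannot increase on passing to a submatrix. We use the standard inequalities [13]
$$
s_{k+k'}(G+G')\le s_k(G)+s_{k'}(G'),\qquad s_{k+k'}(GG')\le s_k(G)\,s_{k'}(G'),
$$
$$
s_k(G)\le\|G\|_F/\sqrt k,\qquad s_k(G)\le\|G\|_*/k,
$$
where $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms.

Let $L$ be the square matrix with entries $\mathbf 1_{\{m<l\}}$ in row $l$ and column $m$. If its size is $q$, then
$$
s_k(L)\le q/k. \tag{S2}
$$
Indeed, split the indices into at most $k$ consecutive blocks of size at most $\lceil q/k\rceil$. The part outside the diagonal blocks has rank at most $k$. The rest has row and column sums at most $q/k$.

#### The estimator

A *raster* is a pattern with distinct points and times in $(0,T]$, together with one *initial spike* at a non-positive time for each neuron. For the true raster, the initial spikes are at the times $-S^j_0$. A raster determines ages and marks. Initial spikes are ignored in Definition 1.

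To a raster we associate two $N\times n$ matrices. The entry $X_{jb}$ is the number of spikes of $j$ in the $b$-th fine bin, and $Y_{jb}$ is the sum of their marks. The constant $C_0$ below is fixed in Proposition S1.

**Definition S1.** A raster is *regular* if the following conditions hold.

**(R1)** Let $k\in\{1,2,3\}$, and let $G\subset(-1,T]^k$ be a union of products of fine bins. There are at most $C_0N|G|$ tuples $(j,t_1,\dots,t_k)$ in which the $t_i$ are distinct spike times of $j$ and $(t_1,\dots,t_k)\in G$.

**(R2)**

(a) Every interval made of medium bins, of length $u\in[h,1]$, contains spikes of at least $u^2N/C_0$ neurons.

(b) Let $I_1<I_2$ be medium bins in $(h,T]$, at distance at least $h$ and contained in a common interval of length $4h$. At least $h^2\sigma^2N/C_0$ neurons have two consecutive spikes, one in $I_1$ and one in $I_2$.

**(R3)** For each $G\in\{X,Y\}$, there is a matrix $\Lambda$ with entries in $[0,C_0\delta]$ such that every set $A$ of at most $C_0N\sigma$ neurons satisfies
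$$
\sum_{b=1}^n\min\Big\{\Big(\sum_{j\in A}(G-\Lambda)_{jb}\Big)^2,\;4\ell^2\Big\}\le\frac{\ell N\sigma}{\theta}.
$$

**Definition S2.** A raster *fits* a matrix $W$ if
$$
s_{12r}\big(W-W^\top-XLY^\top+YL^\top X^\top\big)\le\theta^{10}N\sigma .
$$

The estimator $\hat\omega$ is any regular raster that fits $W_T$, or the empty pattern if there is none. The choice is made as a function of $W_T-W_T^\top$. This matrix takes countably many values, so $\hat\omega$ is measurable.

**Proposition S1.** *For a suitable $C_0$, the true raster is regular and fits $W_T$ with probability at least $1-h$.*

**Proposition S2.** *Let $\omega$ and $\omega'$ be regular rasters that fit the same matrix. Cut $\omega$ at the multiples of $1/h$ in $(0,T)$. The pieces can be translated so that, apart from at most $ChNT$ spikes of each raster, the spikes are paired with the same neuron and times within $h$.*

There are fewer than $hT$ cuts. Main Result 1 follows by taking $\omega=\hat\omega$ and $\omega'$ equal to the true raster.

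Two ideas in the proofs have well-known antecedents. Bounds that are uniform over small sets of neurons, like (R3), appear in the analysis of associative memories in [14]. The incompatibility of sparsity with low rank underlies [15].

### B. Proof of Proposition S1

We construct the network from independent Poisson clocks. Each neuron has *resets* at rate $\beta$ and *proposals* at rate $\alpha_M$. Each proposal carries a uniform level in $[0,\alpha_M]$. It produces a spike if the neuron is at rest and the level is at most $a^j_t$. A proposal is *sure* if its level is at most $\alpha_m$. The spike intensity is $\lambda^j_t=(1-V^j_{t^-})a^j_t\le\alpha_M$.

#### Conditions (R1) and (R2)

We bound each count by a sum of $N$ i.i.d. variables, the $j$-th depending only on $S^j_0$ and the clocks of $j$.

For (R1), it is enough to treat one product of fine bins. We count tuples among the initial spike and the proposals. The mean per neuron is at most $C\delta^k$.

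For (R2a), we require a reset in the first half of the interval and a sure proposal in the second half. This forces a spike in the interval, and has probability at least $u^2/C$.

For (R2b), we require exactly two proposals in $(\inf I_1-h,\sup I_2]$, both sure, one in each bin. We also require a reset in $(\inf I_1-h,\inf I_1]$ and another between the bins. This has probability at least $h^2\sigma^2/C$.

All these variables have uniformly bounded moments of every order. The centred sum therefore has fortieth moment at most $CN^{20}$. It exceeds $N\delta^3$ in absolute value with probability at most $C(N\delta^6)^{-20}\le CN^{-10}$, since (S1) gives $\delta^6=\sigma^9\ge N^{-1/2}$. There are at most $CN^3$ counts to control. Hence (R1) and (R2) hold for a suitable $C_0\ge2\alpha_M$, except with probability $CN^{-7}$.

#### Condition (R3)

Let $\Lambda_{jb}$ be the integral over bin $b$ of $\lambda^j_t$ if $G=X$, and of $(p(0)-p(S^j_{t^-}))\lambda^j_t$ if $G=Y$. Fix $A$.

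The sum $m_b=\sum_{j\in A}(G-\Lambda)_{jb}$ is the increment over bin $b$ of a martingale with jumps at most $2$. Its predictable quadratic variation over the bin is at most $4\alpha_M|A|\delta\le\ell$. Bernstein's inequality for martingales [16, Appendix B] gives, conditionally on the past of the bin,
$$
\mathbb P(|m_b|\ge z)\le2\exp\Big(-\frac{z^2}{2(\ell+2z/3)}\Big)\le2e^{-z^2/(5\ell)}\qquad(0\le z\le2\ell).
$$
Consequently $\exp\big(\min\{m_b^2,4\ell^2\}/(10\ell)\big)$ has conditional expectation at most $3$. The inequality in (R3) thus fails for $A$ with probability at most $3^ne^{-N\sigma/(10\theta)}$.

We have $n\le N\sigma$, and there are at most $\exp(CN\sigma\log(1/\sigma))$ sets $A$. Since $\log(1/\sigma)=100\log(1/\theta)$, a union bound shows that (R3) fails with probability at most $e^{-N\sigma}$.

#### The fit

Let $x_t\in\mathbb R^N$ count the spikes in $(0,t]$, and let $y^j_t=p(S^j_t)$. The dynamics gives
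$$
W_T-W_T^\top=(W_0-W_0^\top)+(Z-Z^\top)+(P-P^\top),\qquad P=\int_0^Tdx_t\,y_{t^-}^\top .
$$
Here $Z^{ii}=0$. For $i\ne j$, the entry $Z^{ij}$ is the sum, over the spikes of $i$, of the increment of $W^{ij}-W^{ji}$ minus its conditional mean $y^j_{t^-}$.

For unit vectors $u,v$ and $z\in\mathbb R$, Hoeffding's lemma shows that
$$
\exp\Big(z\,u^\top Z_tv-\frac{z^2}2\sum_iu_i^2x^i_t\Big)
$$
is a supermartingale. With probability at least $1-1/N$, every neuron has at most $n_*=C(T+\log N)$ proposals. The probability that this holds and $u^\top Zv>w$ is at most $e^{-w^2/(2n_*)}$.

The unit sphere has a $1/4$-net of size $9^N$, and $\|Z\|$ is at most twice the maximum of $u^\top Zv$ over this net [17]. Hence, except with probability $2/N$,
$$
\|Z\|\le C\sqrt{Nn_*}\le CN\sigma^4 .
$$
The same net argument gives $\|W_0-W_0^\top\|\le C\sqrt N\le CN\sigma^4$, except with probability $e^{-N}$.

It remains to approximate $P$. Let $\underline t$ be the left endpoint of the fine bin containing $t$. The increment of $y^j$ over bin $b$ is $Y_{jb}+D_{jb}$, where the continuous part satisfies $|D_{jb}|\le C\delta$. Therefore
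$$
P=XLY^\top+x_Ty_0^\top+XLD^\top+P_1+P_2,
$$
$$
P_1=\int_0^T(dx_t-\lambda_tdt)(y_{t^-}-y_{\underline t})^\top,\qquad P_2=\int_0^T\lambda_t(y_{t^-}-y_{\underline t})^\top dt .
$$
We have $\mathbb E(y^j_{t^-}-y^j_{\underline t})^2\le C\delta$. It follows that
$$
\mathbb E\|P_1\|_F^2\le CN^2T\delta,\qquad \mathbb E\|P_2\|_*\le CNT\sqrt\delta .
$$
Also $\mathbb E\|X\|_F^2\le CNT$ and $\|D\|_F^2\le CNT\delta$. Using (S2), we obtain
$$
\mathbb E\big[s_{3r}(XLD^\top)+s_r(P_1)+s_r(P_2)\big]\le CN\Big(\frac{\sigma^2}{\theta^2\sqrt\delta}+\sqrt{\frac{\delta\sigma}\theta}+\frac{\sigma\sqrt\delta}\theta\Big)\le C\theta^{23}N\sigma .
$$
By Markov's inequality, $s_{6r}(P-XLY^\top)\le\theta^{10}N\sigma/4$, except with probability $C\theta^{13}$. Subtracting the transpose and adding the two noise terms proves the fit. The failure probabilities sum to less than $h$. ∎

### C. Two lemmas on regular rasters

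Everything in this subsection and the next is deterministic.

**Lemma S1.** *In a regular raster, let $A$ be a set of at most $C_0N\eta$ neurons. Let $F$ be a union of bins of common length $w\in\{\delta,\sigma\}$, in each of which $A$ emits at least $\rho Nw$ spikes. Then $|F|\le2|A|/(\rho N)$.*

*Proof.* Every integer $f\ge0$ satisfies $f\le1+f(f-1)$. By (R1), every union $F'$ of some of these bins therefore satisfies
$$
\rho N|F'|\le|A|+C_0N|F'|^2 .
$$
So $|F'|$ cannot lie in the interval $\big(2|A|/(\rho N),\,\rho/(2C_0)\big]$. This interval is longer than $\sigma$. Adding the bins one at a time gives the claim. ∎

**Definition S3.** A *probe* for a raster is a pair $(A,F)$, where $A$ is a set of neurons and $F$ is a union of fine bins, such that:

- $\theta N\sigma\le|A|\le C_0N\sigma$ and $|F|\le1$;
- each neuron of $A$ fires at most once in $F$;
- $A$ emits at most $\ell$ spikes in each fine bin outside $F$.

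The *spikes of the probe* are those of $A$ in $F$.

If $F$ is a medium or coarse bin in which every neuron of $A$ fires exactly once, the third condition is automatic. It follows from (R1), since $C_0N\eta\delta\le\ell$.

To probes $(A_l,F_l)_{l\le k}$ we associate the antisymmetric matrix
$$
K_{lm}=\frac1{|A_l||A_m|}\sum_{e,e'}\Big(c(e')\mathbf 1_{\{e'\prec e\}}-c(e)\mathbf 1_{\{e\prec e'\}}\Big). \tag{S3}
$$
Here $e$ and $e'$ range over the spikes of probes $l$ and $m$. The relation $e'\prec e$ means that $e'$ lies in an earlier fine bin than $e$.

**Lemma S2.** *Let $\omega,\omega'$ be regular rasters that fit the same matrix $W$, and let $k\le T/\sigma$. Suppose that $(A_l,F_l)_{l\le k}$ are probes for $\omega$, and that $(A_l,F'_l)_{l\le k}$ are probes for $\omega'$. Their matrices satisfy*
$$
s_{80r}(K-K')\le C\theta^8 .
$$

*Proof.* Let $U$ be the $N\times k$ matrix with columns $\mathbf 1_{A_l}/|A_l|$. It is the same for both rasters, so it suffices to prove
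$$
s_{40r}\big(U^\top(W-W^\top)U-K\big)\le C\theta^8. \tag{S4}
$$
Put $g=\sqrt{\delta/\sigma}$. Since $k/r\le1/\theta$, the Frobenius bound and (S2) give
$$
s_r(U)^2\le\frac1{\theta^2N\sigma},\qquad s_r(L)\le\frac1{\theta g^2}.
$$
The fit then implies
$$
s_{14r}\big(U^\top(W-W^\top-XLY^\top+YL^\top X^\top)U\big)\le\theta^8. \tag{S5}
$$

Define $H$ by keeping, in row $l$ of $U^\top X$, only the bins inside $F_l$. Define $\tilde H$ likewise from $U^\top Y$. Then
$$
K=HL\tilde H^\top-\tilde HL^\top H^\top .
$$
Each row of $H$ has sum at most $1$, and its entries are at most $C_0g^2/\theta$ by (R1). Moreover $0\le\tilde H\le2H$ entrywise. Therefore
$$
s_r(H)+s_r(\tilde H)\le Cg/\theta .
$$

With $\Lambda$ from (R3), write $U^\top X=H+U^\top\Lambda+E$. Consider row $l$ of $E$.

- Inside $F_l$, it has at most $1/\delta$ entries, each bounded by $C_0\delta$.
- Outside $F_l$, its entries are $|A_l|^{-1}\sum_{j\in A_l}(X-\Lambda)_{jb}$. These sums are bounded by $2\ell$ in absolute value, so the truncation in (R3) is inactive.

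The squared norm of the row is thus at most
$$
C\delta+\frac{\ell N\sigma}{\theta(\theta N\sigma)^2}\le C\theta^{22}g^2 .
$$
Hence $s_r(E)\le C\theta^{10}g$. Since $\|\Lambda\|_F^2\le CNT\delta$, we also have
$$
s_{2r}(U^\top\Lambda)\le C\theta^{-3/2}\sqrt\delta\le C\theta^{10}g .
$$
The same argument applies to $Y$, and we obtain
$$
s_{3r}(U^\top X-H)+s_{3r}(U^\top Y-\tilde H)\le C\theta^{10}g .
$$
In particular $s_{4r}(U^\top Y)\le Cg/\theta$. Now
$$
U^\top XLY^\top U-HL\tilde H^\top=(U^\top X-H)L(U^\top Y)^\top+HL(U^\top Y-\tilde H)^\top .
$$
The singular value $s_{13r}$ of this matrix is at most
$$
C\theta^{10}g\cdot\frac1{\theta g^2}\cdot\frac g\theta=C\theta^8 .
$$
Subtracting the transpose and using (S5) proves (S4). ∎

### D. Proof of Proposition S2

A spike in $(0,T]$ is *isolated* if its neuron has no other spike, initial or not, within distance $\kappa$. By (R1), all but $C\kappa NT$ spikes of each raster are isolated. Since $p'(0)<0$, an isolated spike has mark at least $\kappa/C$.

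#### 1. Simultaneity is preserved

For a medium bin $I$, let $A_I$ be the set of neurons with an isolated spike in $I$ in $\omega$. Let $F_I$ be the union of the fine bins in which $A_I$ emits more than $\ell$ spikes in $\omega'$. Lemma S1 gives $|F_I|\le2C_0\sigma/\rho$.

Remove from $A_I$ the neurons that fire at least twice in $F_I$ in $\omega'$. By (R1), there are at most $C_0N|F_I|^2\le\kappa N\sigma$ of them.

Partition the remaining neurons into *classes*. Those that fire in $F_I$ are grouped according to the coarse bin containing that spike. Each of the others forms a class by itself. Call $I$ *split* if at least $4\kappa N\sigma$ of the remaining neurons lie outside a largest class.

**Claim 1.** *Fewer than $\kappa T/\sigma$ medium bins are split.*

*Proof.* Suppose otherwise. Colour each coarse bin red or blue by an independent fair coin. Give each class the colour of its coarse bin, and use fresh coins for the classes that have none.

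In a split bin, list the classes by decreasing size and deal them alternately into two groups. Each group contains at least $2\kappa N\sigma$ neurons. With probability at least $1/4$, at least half of the first group is red and at least half of the second is blue. So, for some colouring, a quarter of the split bins have at least $\kappa N\sigma$ neurons of each colour.

Choose $2q$ such bins $I_1<\dots<I_{2q}$, with $q$ even and $q\ge\kappa T/(10\sigma)$. Let $A_l$ be the red part of $I_{2l}$, and $B_m$ the blue part of $I_{2m-1}$. Each of these sets, paired with its bin $I$, is a probe for $\omega$. Paired with $F_I$, it is a probe for $\omega'$. We consider the blocks of $K$ and $K'$ with red rows and blue columns.

In $\omega'$, a spike of a red probe and a spike of a blue probe never share a coarse bin. Their order therefore depends only on their coarse bins. Grouping the terms of (S3) by the coarse bin of the red spike shows that the block of $K'$ has rank at most $2T/\eta$.

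In $\omega$, let $\bar c(A_l)$ and $\bar c(B_m)$ be the mean marks of the probes. The block of $K$ has entries $\bar c(B_m)$ for $m\le l$, and $-\bar c(A_l)$ for $m>l$. Adding a matrix of rank one turns it into
$$
G_{lm}=\big(\bar c(A_l)+\bar c(B_m)\big)\mathbf 1_{\{m\le l\}} .
$$
Since $80r+2T/\eta+1\le q/2$, Lemma S2 yields $s_{q/2}(G)\le C\theta^8$.

On the other hand, $G=D_1(L+\mathrm{Id})+(L+\mathrm{Id})D_2$, with diagonal matrices $D_1,D_2$ of norm at most $2$. By (S2), $s_j(G)\le Cq/(j+1)$ for all $j<q$. As $G$ is triangular,
$$
(\kappa/C)^q\le\det G\le\frac{(Cq)^{q/2}}{(q/2)!}\,(C\theta^8)^{q/2}\le(C\theta^4)^q .
$$
This is impossible for small $h$. ∎

We now build a matching. Let $\phi(I)$ be the coarse bin of a largest class of $I$, chosen arbitrarily if there is no such bin. Call an isolated spike $(j,t)$ of $\omega$, with $t\in I$, a *candidate* if $j$ fires in $\phi(I)$ in $\omega'$. By Claim 1 and (R1), all but $C\kappa NT$ spikes of $\omega$ are candidates.

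Discard the bins with fewer than $\rho N\sigma$ candidates. This loses at most $\rho NT$ candidates.

Fix a coarse bin $J$. Apply Lemma S1 in $\omega$ to the set of neurons that fire in $J$ in $\omega'$. It shows that the remaining bins $I$ with $\phi(I)=J$ have total length at most $2C_0\eta/\rho$. Discard the candidates in these bins whose neuron fires at least twice in their union. By (R1), the total loss over all $J$ is at most $CNT\eta/\rho^2\le\kappa NT$.

Send each remaining candidate to a spike of the same neuron in $\phi(I)$. This map is injective. Finally, discard the candidates whose image is not isolated, and call the others *matched*.

All but $C\kappa NT$ spikes of $\omega$ are matched. The same construction with the rasters exchanged shows that their spike counts differ by at most $C\kappa NT$. Hence all but $C\kappa NT$ spikes of $\omega'$ are images.

Let $d(I)=\inf\phi(I)-\inf I$. A matched spike at time $t\in I$ has its image at a time $t'$ with
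$$
|t'-t-d(I)|\le\eta. \tag{S6}
$$

#### 2. Marks are preserved

A matched spike is *faithful* if its mark and the mark of its image differ by at most $\zeta$.

**Claim 2.** *All but $C\kappa NT$ spikes of $\omega$ are faithful.*

*Proof.* By (R1), it suffices to show that fewer than $\kappa T/\sigma$ medium bins contain at least $\kappa N\sigma$ matched spikes that are not faithful. Suppose otherwise.

By injectivity and (R1), at most $C_0\eta/(\kappa\sigma)=C_0\kappa^{-3}$ of these bins share the same $\phi(I)$. We can therefore keep at least $\kappa^4T/(C_0\sigma)$ of them with distinct images under $\phi$.

Cut $[0,2]^2$ into squares of side $\zeta^4$ and apply the pigeonhole principle twice. We find one square and bins $I_1<\dots<I_q$, with
$$
q\ge\frac{\kappa^4\zeta^8T}{4C_0\sigma},
$$
having the following property. Each $I_l$ contains at least $\kappa\zeta^8N\sigma/4\ge\theta N\sigma$ unfaithful matched spikes whose pair of marks lies in that square. Let $A_l$ be the set of their neurons. Fix one of these pairs of marks $(c,c')$, so that $|c-c'|>\zeta$.

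The pairs $(A_l,I_l)$ are probes for $\omega$, and the pairs $(A_l,\phi(I_l))$ are probes for $\omega'$. In each raster the probes occupy disjoint intervals. Thus
$$
K=LD-DL^\top,\qquad K'=\Pi(LD'-D'L^\top)\Pi^\top .
$$
Here $\Pi$ is a permutation matrix, and $D,D'$ are diagonal with $\|D-c\,\mathrm{Id}\|\le\zeta^4$ and $\|D'-c'\,\mathrm{Id}\|\le\zeta^4$.

Put $\Sigma=L-L^\top$ and $R=\lceil\zeta^2q\rceil$. We have $\zeta^2q\ge r/(4C_0\kappa)\ge80r$. By (S2), $s_{2R}(K-c\Sigma)\le2\zeta^2$, and similarly for $K'$. Lemma S2 then gives
$$
s_{5R}\big(c\Sigma-c'\Pi\Sigma\Pi^\top\big)\le C\zeta^2. \tag{S7}
$$

We can write $\Sigma=\sum_{k=1}^{q-1}\Theta^k$, where $\Theta$ is the cyclic shift with its corner entry replaced by $-1$. The eigenvalues of $\Theta$ are the roots of $z^q=-1$. Those of the normal matrix $\Sigma$ are therefore
$$
\frac{1+z}{1-z}=i\cot\frac{(2k-1)\pi}{2q},\qquad k=1,\dots,q .
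$$
For $j=\lfloor q/2\rfloor$, it follows that $s_j(\Sigma)$ and $s_{j+5R}(\Sigma)$ both equal $1+O(\zeta^2)$. By (S7),
$$
c\,s_{j+5R}(\Sigma)\le c's_j(\Sigma)+C\zeta^2 ,
$$
so $c-c'\le C\zeta^2$. Exchanging $c$ and $c'$ gives $|c-c'|\le C\zeta^2$, a contradiction. ∎

#### 3. The time shift is locally constant

Let $I_1<I_2$ be as in (R2b). A *link* between them is a pair of consecutive spikes of one neuron in $\omega$, at times $t_1\in I_1$ and $t_2\in I_2$. Call the pair of bins *discordant* if $|d(I_1)-d(I_2)|>\sqrt\zeta$.

Consider a link between discordant bins whose two spikes are faithful, with images at times $t_1'$ and $t_2'$. The age just before $t_2$ is $s=t_2-t_1\le4h$. Let $s'$ be the age just before $t'_2$ in $\omega'$. Then $|p(s)-p(s')|\le\zeta$.

The function $p$ is non-increasing, and $p'\le-1/C$ on $[0,5h]$. Hence $s'\le5h$ and $|s-s'|\le C\zeta$. The neuron therefore has a spike in $\omega'$, possibly its initial one, at the time $t''=t_2'-s'>-1$. By (S6),
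$$
|t''-t_1-d(I_2)|\le C\zeta,\qquad |t_1'-t_1-d(I_1)|\le\eta .
$$
Since the bins are discordant, $t''\ne t_1'$. Also $t''<t_2'$, and $t_1'\ne t_2'$ by injectivity.

We have thus found three distinct spikes of one neuron in $\omega'$. They lie in $\phi(I_1)$, in $\phi(I_2)$, and in an interval of length $C\zeta$ that depends only on $I_1,I_2$. By (R1), the number of such links is at most
$$
CN\eta^2\zeta=C\kappa N\sigma^2 .
$$

By (R2b), each discordant pair therefore has at least $h^2\sigma^2N/(2C_0)$ links containing a spike that is not faithful. A spike belongs to at most two links. Claim 2 now implies
$$
\#\{\text{discordant pairs}\}\le\frac{C\kappa T}{h^2\sigma^2}. \tag{S8}
$$

Cut $(0,T]$ into *segments* at the multiples of $1/h$. Divide each segment into *blocks* of length $h$, and omit the block $(0,h]$. Within a segment, join two blocks when their indices differ by $2$ or $3$. The resulting graph is connected and has at most $h^{-2}$ vertices. Any two medium bins in joined blocks are as in (R2b).

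Pick a uniform medium bin in each block, independently. For a given segment, let $f$ be the expected number of edges whose picked bins are discordant. By (S8),
$$
\sum_{\text{segments}}f\le C\kappa Th^{-4}=Ch^2T .
$$
With probability at least $1-f$, no edge of the segment is discordant. In that case the values of $d$ at the picked bins differ by at most $h^{-2}\sqrt\zeta\le h^2$.

Fix the bin $I_*$ picked in the last block so that this event has conditional probability at least $1-f$. In every other block of the segment, the proportion of bins with $|d(I)-d(I_*)|>h^2$ is then at most $f$.

Call these bins exceptional, together with the bins in the last block of each segment and those in $(0,h]$. Their total length is at most
$$
\sum f/h+3hT\le ChT .
$$
By (R1), they contain at most $ChNT$ spikes.

Translate each segment by its value $d(I_*)$. By (S6), every matched spike outside the exceptional bins lands within $h^2+\eta\le h$ of its image. This proves Proposition S2, and hence Main Result 1. ∎

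### E. Proof of Main Result 2

In both cases $h\to0$. We work on the event of Proposition S1 and use the pairing of $\hat\omega$ with $\omega_T$ given by Proposition S2.

#### 1. Without recording

If $T\le N^{\gamma/2}$, then $hT\to0$. There is eventually a single segment, with some translation $d$.

Let $u\in[h,1]$ be a multiple of $\sigma$. If $|d|>u+h$, all spikes of $\hat\omega$ in one of the intervals $(0,u]$ and $(T-u,T]$ are unpaired. By (R2a), this forces $u^2N/C_0\le ChNT$. Hence $|d|\le C\sqrt{hT}\to0$, and $\hat\omega$ itself has the required property.

#### 2. With recorded neurons

Let $m=\lceil\log N\rceil$ neurons be drawn with replacement, and condition on the network. Each unit interval $Q=(k-1,k]$ lies in one segment. Write $d_Q$ for the translation of that segment.

Call $Q$ *good* if it contains at most $\sqrt hN$ unpaired spikes of $\hat\omega$. All but $C\sqrt hT$ unit intervals are good.

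For $u\in h\mathbb Z\cap[-T-1,T+1]$, say that neuron $j$ *votes for* $u$ if it has spikes at times $t\in Q$ in $\hat\omega$ and $t'$ in $\omega_T$, with $|t'-t-u|\le2h$. We translate the part of $\hat\omega$ in $Q$ by a value $u$ that receives the most votes from the recorded neurons.

Suppose that $Q$ is good. By (R2a), the value $u$ nearest to $d_Q$ receives votes from a proportion at least $1/(2C_0)$ of all neurons.

Now let $|u-d_Q|>3h$. A neuron voting for $u$ either has an unpaired spike in $Q$, or has two distinct spikes in $\omega_T$, namely $t'$ and the partner of $t$. The partner lies within $h$ of $Q+d_Q$, and their difference lies within $3h$ of $u-d_Q$. By (R1), the proportion of voters for $u$ is at most $\sqrt h+Ch\le2\sqrt h$.

With probability $1-o(1)$, the nearest value receives at least $m/(4C_0)$ recorded votes. A given distant value does so with probability at most
$$
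2^m(2\sqrt h)^{m/(4C_0)}\le N^{-2},
$$
and there are at most $N$ values of $u$. Each good interval is thus translated to within $3h$ of $d_Q$ with probability $1-o(1)$, uniformly in $Q$.

By Markov's inequality, this holds for all but $o(T)$ intervals, with probability tending to one. Each interval contains at most $C_0N$ spikes, which concludes the proof. ∎

### F. Proof of Main Result 3

Constants may now also depend on a lower bound for $T/N$. We condition on the initial state and on the set of recorded neurons. We may assume $\varepsilon=\varepsilon_N\ge1/N$. Put $\Delta=W_T-W_0$ and fix $\Gamma\ge1$.

#### 1. A likely event

For $i\ne j$, let
$$
v_{ij}=\sum_{\text{spikes }t\text{ of }i}\big[p^+(1-p^+)\big](S^j_{t^-})+\sum_{\text{spikes }t\text{ of }j}\big[p^-(1-p^-)\big](S^i_{t^-}).
$$
Let $\mathcal G$ be the event on which:

- (a) there are at most $2\alpha_MNT$ spikes, and each neuron emits at least $T/C$ of them;
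- (b) $v_{ij}\ge T/C$ for all $i\ne j$;
- (c) $\|\Delta\|_*\le\Gamma NT$.

One of $p^\pm$ has a negative derivative at zero. It therefore stays away from $0$ and $1$ on some interval $[s,3s]$ with $0<s\le1/8$.

In each unit time interval, with probability at least $1/C$, the clocks of $i$ and $j$ force a spike of each, in either prescribed order. The delay can be required to lie in $[s,3s]$, with no spike of either neuron in between. These clock events are independent across unit intervals. Chernoff's inequality and a union bound show that (a) and (b) hold with probability tending to one.

The matrix $\Delta$ is the sum of a martingale term and the drift
$$
\int_0^T\big(\lambda_t\,p^+(S_t)^\top-p^-(S_t)\,\lambda_t^\top\big)\,dt ,
$$
where $p^\pm$ act coordinatewise. The drift has nuclear norm at most $2\alpha_MNT$. The martingale term has mean squared Frobenius norm at most $CN^2T$. Its mean nuclear norm is thus at most $CN^{3/2}\sqrt T\le CNT$. Therefore
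$$
\mathbb P(\mathcal G^c)\le C/\Gamma+o(1).
$$

#### 2. Counting the possible weights

Urysohn's inequality [18] states that a convex body $B\subset\mathbb R^d$ satisfies
$$
\Big(\frac{\operatorname{vol}B}{\operatorname{vol}B_2}\Big)^{1/d}\le\frac{\mathbb E\sup_{x\in B}\langle x,\mathcal N\rangle}{\mathbb E\|\mathcal N\|_2},
$$
where $B_2$ is the Euclidean unit ball and $\mathcal N$ is a standard Gaussian vector. Take $d=N^2$ and let $B$ be the nuclear unit ball. The numerator is then the mean operator norm of a Gaussian matrix, which is at most $C\sqrt N$. Hence $(\operatorname{vol}B)^{1/d}\le CN^{-3/2}$.

The unit cubes centred at the integer matrices satisfying (c) have disjoint interiors. They lie in the nuclear ball of radius $\Gamma NT+N^{3/2}$. The number of these matrices is therefore at most $(C\Gamma T/\sqrt N)^{N^2}$.

#### 3. Change of measure

Under a reference law $\mathbb P_0$, let the neurons fire as independent Poisson processes of rate $\alpha_M$, with the same synaptic rule.

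Under $\mathbb P$, the spike intensities in the filtration of the spikes and weights are at most $\alpha_M$. The update probabilities are the same under both laws. The likelihood formula for marked point processes [19] thus bounds the density of $(\omega_T,W_T)$ under $\mathbb P$, relative to $\mathbb P_0$, by $e^{\alpha_MNT}$.

Under $\mathbb P_0$ and given $\omega_T$, the entries of $\Delta$ are independent. For $i\ne j$, the entry $\Delta^{ij}$ is a sum of independent signed Bernoulli variables, with variance $v_{ij}$. The largest atom of such a sum is at most $C/\sqrt{v_{ij}}$, by the Kolmogorov–Rogozin inequality [20]. On (b), each value of $\Delta$ therefore has conditional probability at most $(C/\sqrt T)^{N(N-1)}$.

Sum over the possible values $(w,v)$ of $(\Delta,V_T)$. We obtain
$$
\mathbb P(\text{success},\mathcal G)\le e^{\alpha_MNT}2^N\Big(\frac{C\Gamma T}{\sqrt N}\Big)^{N^2}\Big(\frac C{\sqrt T}\Big)^{N(N-1)}\pi\le e^{C\Gamma NT}\pi .
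$$
Here $\pi$ is the maximum, over fixed $(w,v)$, of the $\mathbb P_0$-probability that (a) holds and that the estimator succeeds when given $(w,v)$ in place of $(\Delta,V_T)$.

#### 4. A fixed estimate rarely succeeds

Under $\mathbb P_0$, condition further on $S_T$ and on the recorded spike trains. The estimate is now fixed. The spikes of the unrecorded neurons, apart from their last ones, form Poisson processes of intensity at most $\alpha_M$. On (a), the estimate can succeed only if it has at most $CNT$ points.

Each cut can split these points in at most $CNT$ ways. Up to an error $\varepsilon$, the translation of a piece containing a paired point is specified by that point and a target in $\varepsilon\mathbb Z\cap[-2,T+2]$. Since $\varepsilon\ge1/N$ and $T\le e^N$, the number of rearrangements to consider is at most
$$
(CNT)^{3(\varepsilon T+1)}\le e^{CNT}.
$$

For each of them, the $2\varepsilon$-neighbourhoods of the translated points have total length at most $C\varepsilon NT$. On (a), success requires them to contain at least $NT/C$ of the Poisson points. A Poisson variable of mean $\mu$ is at least $k$ with probability at most $(e\mu/k)^k$. Hence
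$$
\pi\le e^{CNT}(C\varepsilon)^{NT/C}.
$$

As $\varepsilon\to0$, we get $\mathbb P(\text{success},\mathcal G)\to0$. The upper limit of the success probability is therefore at most $C/\Gamma$. Letting $\Gamma\to\infty$ completes the proof. ∎
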